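\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of {#1}:~~}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\averr}{\overline{\mathrm{err}}}

\title{Exact limits of multi-task fair representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data representation is adversarially fair for a task if every classifier built on it satisfies equalized odds. Lechner, Ben-David, Agarwal and Ananthakrishnan showed that, apart from degenerate cases, a representation that is fair for two tasks cannot be perfectly accurate for both. They asked for quantitative versions of this result.

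We determine exactly what is lost. For every two binary tasks over a common population, and any number of groups, we construct one fair representation that is optimal for both tasks and for all misclassification costs at once, and we give its losses explicitly. These losses need not shrink as the disparity between the groups shrinks. For three tasks, such an optimal representation may not exist.

We also treat approximate fairness, for two groups and any number of tasks. For tasks with matching success rates we find the best possible bound on the average error in terms of the unfairness and of how often the tasks agree. For many weakly correlated balanced tasks, the optimal bound tends to $\frac{1-\eta}{2(1+\eta)}$, where $\eta\le1$ is the average ratio of unfairness to group disparity.
\end{abstract}

\section{Introduction}
A curator who releases data about people usually cannot control which decision rules will be trained on it. Zemel et al.\ \cite{zemel} proposed releasing only a transformed version of the data, chosen so that any rule trained on it is fair. Much of the appeal of this proposal is that one transformation might serve many tasks \cite{madras}.

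Lechner et al.\ \cite{lechner} found an obstacle when fairness means equalized odds (EO) \cite{hardt}. Their main result (Theorem~1 of \cite{lechner}) concerns two different tasks with the same marginal distribution, at least one of which has different success rates in the two groups. It states that no representation guarantees EO for both tasks while allowing both to be predicted with zero error.

That statement leaves room for a fair representation whose errors are negligible. It also does not tell the curator which representation to use, or whether serving one task better means serving the other worse. \emph{For two tasks, we answer these questions completely.} We then ask how much can be regained by tolerating some unfairness.

\subsection{What does it mean for a fair representation to be \textit{optimal}?}
We prove optimality in two senses.
\begin{description}
\item[For each population] The distribution, the groups and the tasks are given. We want a fair representation that no other fair representation beats, on either task, for any relative cost of false positives and false negatives. It is not clear in advance that one exists.
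\item[For a given degree of task similarity] We are told only how often the tasks agree and how much unfairness is allowed. We want a lower bound on the error that holds for all such populations and is approached by some.
\end{description}

\subsection{Our results}
\begin{enumerate}
\item \emph{The exact cost of fairness for two tasks} (Theorem~\ref{thm:two}). With $m$ groups there is an optimal fair representation, in the first sense, that takes at most $2m+2$ values. In the setting of \cite{lechner}, its losses are read off the lower convex envelope of at most six explicit points in the plane. The theorem also covers equal success rates, which \cite{lechner} excludes. It implies their impossibility result, with a lower bound that does not depend on the size of the group disparity (Corollary~\ref{cor:perfect}).
\item \emph{Sharp trade-offs under approximate fairness} (Theorems~\ref{thm:frontier} and~\ref{thm:many}). For $k$ tasks with matching success rates we give the optimal bound in the second sense, for every $k$ and every level of unfairness. For balanced tasks with arbitrary disparities we give a closed form that is asymptotically optimal when the tasks are many and weakly correlated. The conclusion of \cite{lechner} asks for bounds of this kind.
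\item \emph{The impossibility of an optimal representation for three tasks} (Theorem~\ref{thm:three}). The number of tasks in Theorem~\ref{thm:two} therefore cannot be increased.
\end{enumerate}

\noindent{\bf Paper road map:}
We review earlier work in Section~\ref{sec:related} and fix notation in Section~\ref{sec:setup}. Sections~\ref{sec:two}, \ref{sec:approx} and~\ref{sec:three} present the three items above, and Section~\ref{sec:conc} concludes. The longer proofs for Section~\ref{sec:approx} are in the appendix.

\section{Related Work}\label{sec:related}
The closest work is \cite{lechner}; see also the later paper \cite{lechner22}. The argument of \cite{lechner} uses each ground truth as a classifier for the other task, and so relies on perfect accuracy. It is closely related to the intersection property of conditional independence \cite{peters}. We are not aware of an earlier determination of the optimal losses under EO constraints for several tasks.

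Sharp trade-offs are known when there is one label. Zhao and Gordon \cite{zhao} bound the error forced by demographic parity. Kozdoba et al.\ \cite{kozdoba} compute fairness--performance frontiers of representations, and Xu \cite{xu} describes the frontier for EO in information-theoretic terms. Shen et al.\ \cite{shen} show that a representation with approximate demographic parity is approximately EO fair for each task that it predicts well. When success rates differ, imposing demographic parity and EO together destroys all information about a binary label \cite{barocas}. Matsui Smola and Smola \cite{smola} give a sharp approximate version of this fact. Our Claims~\ref{clm:affine} and~\ref{clm:approx} are forms of the total-probability identity behind these last two results, and we do not regard that identity as new. Our contribution is to find what it implies for several labels, to identify the remaining constraints, and to construct representations that meet the bounds.

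In information design, He et al.\ \cite{he} show that, for a binary state, there is a most informative signal among those independent of a protected attribute. Strack and Yang \cite{strack} characterize the signals that satisfy one such independence constraint, possibly a conditional one, for general states. Theorem~\ref{thm:two} has the flavor of the former result, but it involves two labels and two constraints that condition on different variables. Its proof uses two classical tools: the Fr\'echet bounds for a $2\times2$ table, and the encoding of a distribution by a convex function, as in \cite{gentzkow}.

\section{Formal Setup}\label{sec:setup}
An instance $x$ is drawn from a distribution $P$ over a domain $X$. It belongs to one of $m\ge2$ groups, denoted $G=G(x)$, and $\pi(g)=P(G=g)>0$ for each $g$. Task $i$ is a labeling rule $t_i:X\to\{0,1\}$. We write $Y_i=t_i(x)$ and assume that $p_i=P(Y_i=1)$ lies in $(0,1)$. Equalities between random variables hold almost surely.

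A representation $F$ is a possibly randomized map on $X$, with output $Z$. A classifier is a $\{0,1\}$-valued function $h(Z)$. The \emph{score} of task $i$ is $q_i=P(Y_i=1\mid Z)$. As in \cite{lechner}, a false negative costs $\alpha\in(0,1)$ and a false positive costs $1-\alpha$. The least loss of a classifier over $F$ is then
\begin{equation}\label{eq:loss}
L_i^\alpha(F)=\E\min\{\alpha q_i,(1-\alpha)(1-q_i)\}
=\tfrac12\big(\alpha p_i+(1-\alpha)(1-p_i)-\E|q_i-(1-\alpha)|\big).
\end{equation}
The least probability of error is $\err_i(F)=2L_i^{1/2}(F)$.

Allowing randomization only strengthens our lower bounds. They also hold for probabilistic labels, since the labels can be appended to $x$. The representation of Theorem~\ref{thm:two} is randomized. If $P$ is atomless, it can be made deterministic by splitting each set on which $(G,Y_1,Y_2)$ is constant.

\subsection{Adversarial fairness}
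\begin{defn}[Adversarial EO fairness \cite{lechner}]
$F$ is \emph{fair for task $i$} if every classifier $h(Z)$ is independent of $G$ given $Y_i$. Equivalently, $Z$ is independent of $G$ given $Y_i$.
\end{defn}

\begin{defn}[Disparity]
Let $a_i^y(g)=P(G=g\mid Y_i=y)$. The \emph{disparity} of task $i$ is the vector $d_i=a_i^1-a_i^0\in\mathbb{R}^m$.
\end{defn}
Thus $d_i=0$ exactly when task $i$ has \emph{equal success rates}, meaning that $P(Y_i=1\mid G=g)$ does not depend on $g$.

\section{Is there a best fair representation for two tasks?}\label{sec:two}
We first observe that the score of a fair representation determines what it reveals about the group.

\begin{clm}\label{clm:affine}
$F$ is fair for task $i$ if and only if, for every $g$,
\begin{equation}\label{eq:fair}
P(G=g,Y_i=1\mid Z)=q_ia_i^1(g),\qquad P(G=g,Y_i=0\mid Z)=(1-q_i)a_i^0(g).
\end{equation}
In that case $P(G=g\mid Z)=\pi(g)+(q_i-p_i)d_i(g)$.
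\end{clm}
\begin{proofof}{Claim~\ref{clm:affine}}
Fairness says that $P(G=g\mid Y_i,Z)=a_i^{Y_i}(g)$, which is \eqref{eq:fair}. For the last statement, add the two equations and use $\pi=p_ia_i^1+(1-p_i)a_i^0$.
\end{proofof}

Fairness for two tasks therefore forces
\begin{equation}\label{eq:line}
(q_1-p_1)d_1=(q_2-p_2)d_2 .
\end{equation}
The remaining constraints involve the following affine functions of $q=(q_1,q_2)$:
\[
u_g(q)=q_1a_1^1(g)-q_2a_2^1(g),\qquad v_g(q)=q_1a_1^1(g)-(1-q_2)a_2^0(g).
\]
We call $P(G=g,Y_1\ne Y_2)$ the \emph{budget} of $u_g$, and $P(G=g,Y_1=Y_2)$ the \emph{budget} of $v_g$.

\begin{defn}[The envelope $\Phi$]\label{def:env}
Suppose that $d_1,d_2$ span a space of dimension one. Fix $b=(b_1,b_2)\ne0$ with $b_1d_1=b_2d_2$, and write $p=(p_1,p_2)$. Let $[s_-,s_+]$ be the set of $s$ with $p+sb\in[0,1]^2$, so that $s_-<0<s_+$. Mark the following points in the plane:
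\begin{itemize}
\item $(s_-,|s_-|)$ and $(s_+,s_+)$;
\item $(\tau,c/|\lambda|)$, whenever one of the $2m$ functions $u_g(p+sb)$, $v_g(p+sb)$ equals $\lambda(s-\tau)$ with $\lambda\neq0$ and $s_-<\tau<s_+$, where $c$ is its budget.
\end{itemize}
On $[s_-,s_+]$, let $\Phi$ be the largest convex function that lies on or below all marked points. Elsewhere let $\Phi(s)=|s|$.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:two}
For every two tasks there is a representation $F^*$, fair for both and taking at most $2m+2$ values, such that every representation $F$ that is fair for both satisfies
\[
L_i^\alpha(F)\ge L_i^\alpha(F^*)\qquad\text{for } i=1,2 \text{ and all } \alpha\in(0,1).
\]
The losses of $F^*$ depend on the dimension of the span of $d_1,d_2$ as follows.
\begin{enumerate}
\item In dimension two, $L_i^\alpha(F^*)=\min\{\alpha p_i,(1-\alpha)(1-p_i)\}$, the loss of the best constant classifier.
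\item In dimension one, the same holds if $b_i=0$. If $b_i\neq0$, then
\[
L_i^\alpha(F^*)=\frac12\left(\alpha p_i+(1-\alpha)(1-p_i)-|b_i|\,\Phi\Big(\frac{1-\alpha-p_i}{b_i}\Big)\right).
\]
\item In dimension zero, $L_i^\alpha(F^*)=\min\{\alpha,1-\alpha\}\,\kappa/2$, where
\[
\kappa=\max_gP(Y_1\ne Y_2\mid G=g)-\min_gP(Y_1\ne Y_2\mid G=g).
\]
\end{enumerate}
\end{thm}

The setting of \cite{lechner} is case 2 with $m=2$. For $m\ge3$, case 1 is the generic one. The proof rests on a complete description of the scores of fair representations.

\begin{lem}\label{lem:scores}
If $F$ is fair for both tasks, then its scores $q=(q_1,q_2)$ satisfy:
\begin{enumerate}
\item[(a)] $\E q=p$, and \eqref{eq:line} holds;
\item[(b)] $\E|u_g(q)|\le P(G=g,Y_1\ne Y_2)$ and $\E|v_g(q)|\le P(G=g,Y_1=Y_2)$ for every $g$.
\end{enumerate}
Conversely, every finitely supported distribution of $q$ on $[0,1]^2$ that satisfies (a) and (b) is the score distribution of a representation that is fair for both tasks and has output $Z=q$.
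\end{lem}

\begin{proofof}{Lemma~\ref{lem:scores}}
Abbreviate the event $\{G=g,Y_1=y_1,Y_2=y_2\}$ by $(g,y_1y_2)$. By \eqref{eq:fair},
\begin{equation}\label{eq:uv}
u_g(q)=P(g,10\mid Z)-P(g,01\mid Z),\qquad v_g(q)=P(g,11\mid Z)-P(g,00\mid Z).
\end{equation}
This gives (b), and (a) is immediate from Claim~\ref{clm:affine}. For the constant representation, \eqref{eq:uv} reads
\begin{equation}\label{eq:uv0}
u_g(p)=P(g,10)-P(g,01),\qquad v_g(p)=P(g,11)-P(g,00).
\end{equation}

For the converse, fix $g$ and write $u=u_g(q)$ and $v=v_g(q)$. By \eqref{eq:line}, the quantity $\omega_g=q_ia_i^1(g)+(1-q_i)a_i^0(g)$ is the same for $i=1,2$. Put $x_i=q_ia_i^1(g)\in[0,\omega_g]$. Then $u=x_1-x_2$ and $v=x_1+x_2-\omega_g$, so
\[
|u|+|v|=\max\{|2x_1-\omega_g|,|2x_2-\omega_g|\}\le\omega_g .
\]
Hence $\sigma=\omega_g-|u|-|v|$ is nonnegative. Since $\E\omega_g=\pi(g)$, condition (b) says that
\[
\E|u|\le P(G=g,Y_1\ne Y_2)\le\pi(g)-\E|v|=\E|u|+\E\sigma .
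\]
Choose a constant $\theta\in[0,1]$ with $\E[|u|+\theta\sigma]=P(G=g,Y_1\ne Y_2)$. Writing $u_+,u_-$ for the positive and negative parts, define
\begin{align*}
Q(g,10\mid q)&=u_++\theta\sigma/2, & Q(g,11\mid q)&=v_++(1-\theta)\sigma/2,\\
Q(g,01\mid q)&=u_-+\theta\sigma/2, & Q(g,00\mid q)&=v_-+(1-\theta)\sigma/2 .
\end{align*}
These four numbers are nonnegative and sum to $\omega_g$, and $\sum_g\omega_g=1$. Doing this for every $g$ therefore defines a joint distribution $Q$ of $q$ and $(G,Y_1,Y_2)$.

Under $Q$, the triple $(G,Y_1,Y_2)$ has its true distribution. Indeed, $Q(g,10)+Q(g,01)$ and $Q(g,11)+Q(g,00)$ are correct by the choice of $\theta$. The corresponding differences are $\E u=u_g(p)$ and $\E v=v_g(p)$, which are correct by \eqref{eq:uv0}.

On input $x$, let $F$ draw $q$ from its conditional distribution under $Q$ given $(G(x),t_1(x),t_2(x))$. Then $(Z,G,Y_1,Y_2)$ has distribution $Q$, and
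\[
Q(G=g,Y_1=1\mid q)=\frac{\omega_g+u+v}{2}=x_1,\qquad Q(G=g,Y_2=1\mid q)=\frac{\omega_g-u+v}{2}=x_2 .
\]
Summing over $g$ shows that the scores are $q_1,q_2$. As $\omega_g-x_i=(1-q_i)a_i^0(g)$, condition \eqref{eq:fair} holds for both tasks.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:two}}
Let $F$ be fair for both tasks, with scores $q$.

\emph{Case 1.} By \eqref{eq:line}, $q=p$. So a constant $F^*$ is optimal.

\emph{Case 2.} By \eqref{eq:line}, $q=p+Sb$ for a random variable $S\in[s_-,s_+]$ of mean zero. The function $s\mapsto\E|S-s|$ is convex and equals $|s|$ outside $(s_-,s_+)$. By Lemma~\ref{lem:scores}(b) it lies on or below every marked point. Hence
\begin{equation}\label{eq:dom}
\E|S-s|\le\Phi(s)\qquad\text{for all } s\in\mathbb{R}.
\end{equation}

We now attain equality for all $s$ at once. Suppose that $\lambda(s-\tau)$ has budget $c$. Then \eqref{eq:uv0} gives $|\lambda\tau|\le c$, so every marked point lies on or above the graph of $|s|$. Thus $\Phi(s)\ge|s|$, with equality at $s_-$ and $s_+$. It follows that $\Phi$ is convex on all of $\mathbb{R}$. It is piecewise linear, and its slope rises from $-1$ to $1$ in at most $2m+2$ jumps, all located in $[s_-,s_+]$.

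Let $S^*$ equal the location of each jump with probability half the size of that jump. Then $\E|S^*-s|$ and $\Phi(s)$ have the same slopes, so their difference is constant. This constant equals $-\E S^*$ for $s\ge s_+$ and $\E S^*$ for $s\le s_-$. Therefore $\E S^*=0$ and $\E|S^*-s|=\Phi(s)$ for all $s$.

The pair $p+S^*b$ satisfies (a). To check (b), let $\ell(s)$ be one of the $2m$ functions in Definition~\ref{def:env}, with budget $c$. If $\ell$ produced a marked point, then $\E|\ell(S^*)|=|\lambda|\Phi(\tau)\le c$. Otherwise $\ell$ does not change sign on $[s_-,s_+]$, and $\E|\ell(S^*)|=|\ell(0)|\le c$ by \eqref{eq:uv0}. Lemma~\ref{lem:scores} now provides a fair $F^*$ with scores $p+S^*b$. Its optimality and its losses follow from \eqref{eq:loss} and \eqref{eq:dom}.

\emph{Case 3.} Let $\Delta_g=P(Y_1\ne Y_2\mid G=g)$. Here $a_i^y=\pi$, so (b) says that
\[
\E|q_1-q_2|\le\min_g\Delta_g,\qquad \E|q_1+q_2-1|\le1-\max_g\Delta_g .
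\]
By the triangle inequality, $\E|2q_i-1|\le1-\kappa$. Hence $\E\min\{q_i,1-q_i\}\ge\kappa/2$, and $L_i^\alpha(F)\ge\min\{\alpha,1-\alpha\}\kappa/2$.

Let $\mu_g$ be the distribution of $(Y_1,Y_2)$ in group $g$, and let $\mu=\min_g\mu_g$ pointwise. All the $\mu_g$ have the same two marginals. So $\mu_g-\mu$ gives mass $(\Delta_g-\min_{g'}\Delta_{g'})/2$ to each of $01$ and $10$, and mass $(\max_{g'}\Delta_{g'}-\Delta_g)/2$ to each of $00$ and $11$. For an instance of group $g$ with label pair $y$, let $F^*$ output $y$ with probability $\mu(y)/\mu_g(y)$, and a symbol $*$ otherwise. Then
\[
P(Z=y\mid G=g)=\mu(y),\qquad P(Z=*,Y_i=l\mid G=g)=\kappa/2\quad(l=0,1).
\]
Thus $(Z,Y_i)$ is independent of $G$, and $F^*$ is fair. It takes at most five values, and its loss is $\min\{\alpha,1-\alpha\}\kappa/2$.
\end{proofof}

\begin{cor}\label{cor:perfect}
If at least one of the two tasks has unequal success rates, then every $F$ that is fair for both satisfies
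\[
\frac{\err_1(F)}{p_1(1-p_1)}+\frac{\err_2(F)}{p_2(1-p_2)}\ge1-|\mathrm{corr}(Y_1,Y_2)| .
\]
For arbitrary success rates, a representation that is fair and perfectly accurate for both tasks exists if and only if $Y_1=Y_2$, or $Y_1=1-Y_2$, or $(Y_1,Y_2)$ is independent of $G$.
\end{cor}
\begin{proofof}{Corollary~\ref{cor:perfect}}
We have $\err_i(F)\ge\E[q_i(1-q_i)]=p_i(1-p_i)-\mathrm{Var}(q_i)$, which suffices if $q=p$. Otherwise, by \eqref{eq:line}, $q_1-p_1$ and $q_2-p_2$ are multiples of one function $S$ of $Z$ with mean zero and variance one. Then $\mathrm{Var}(q_i)=p_i(1-p_i)\,\mathrm{corr}(Y_i,S)^2$. The sum of the two squared correlations is at most the largest eigenvalue of the correlation matrix of $(Y_1,Y_2)$, which is $1+|\mathrm{corr}(Y_1,Y_2)|$. This proves the inequality.

Zero error thus requires $Y_1=Y_2$ or $Y_1=1-Y_2$, unless $d_1=d_2=0$. In that case it requires $\kappa=0$, which means that all the $\mu_g$ coincide. In each of the three listed situations, $Z=(Y_1,Y_2)$ is fair.
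\end{proofof}

This recovers Theorem~1 of \cite{lechner}, and shows that ``different tasks'' there must be read as excluding $t_2=1-t_1$. The true cost can be far larger than the bound of Corollary~\ref{cor:perfect}. In particular, changing a few labels in one group can make every fair representation useless.

\begin{cor}\label{cor:relabel}
Suppose that $p_1\ne p_2$, and that $t_1=t_2$ on some group in which both labels have positive probability. Then every representation that is fair for both tasks is independent of $Y_1$ and is independent of $Y_2$.
\end{cor}
\begin{proofof}{Corollary~\ref{cor:relabel}}
For that group, the left sides of \eqref{eq:fair} do not depend on $i$. Hence $q_1/p_1=q_2/p_2$ and $(1-q_1)/(1-p_1)=(1-q_2)/(1-p_2)$. As $p_1\ne p_2$, the only solution is $q=p$.
\end{proofof}

As an example of the envelope, let $Y_1,Y_2$ be independent uniform bits and let the groups be $A$ and $D$. Take $\rho_1\ge\rho_2>0$ with $\rho_1+\rho_2\le1$, and set $P(A\mid Y_1,Y_2)=\frac12+\rho_1(Y_1-\frac12)+\rho_2(Y_2-\frac12)$. Then we may take $b=(\rho_2,\rho_1)$, and all budgets are $\frac14$. The two lowest marked points are $\big(\pm\frac12,\frac1{2(\rho_1+\rho_2)}\big)$, which come from $v_A$ and $v_D$. Therefore
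\[
\err_1(F^*)=\frac{\rho_1}{2(\rho_1+\rho_2)},\qquad \err_2(F^*)=\frac{\rho_2}{2(\rho_1+\rho_2)} .
\]
The errors sum to $\frac12$ however small the disparities are.

\section{Approximate fairness vs.\ accuracy for many tasks}\label{sec:approx}
We now consider $k\ge2$ tasks and two groups $A$ and $D$. We assume that, for each task, both labels have positive probability in both groups, and that $\gamma_i=d_i(A)$ is nonzero. For a classifier $h$, let $\Delta_i^y(h)=\E[h\mid A,Y_i=y]-\E[h\mid D,Y_i=y]$. The adversarial unfairness of \cite{lechner} is
\[
U_i(F)=\sup_h\tfrac12\big(|\Delta_i^0(h)|+|\Delta_i^1(h)|\big).
\]
What matters is its size relative to the disparity.

\begin{defn}[Relative unfairness]
Let $w_i^y=P(Y_i=y)\,a_i^y(A)\,a_i^y(D)$ and $w_i=\max\{w_i^0,w_i^1\}$. The \emph{relative unfairness} of $F$ for task $i$ is $\epsilon_i(F)=4w_iU_i(F)/|\gamma_i|$.
\end{defn}
Note that $4w_i\le\max\{p_i,1-p_i\}$. We write $\bar\epsilon(F)$ and $\averr(F)$ for averages over the $k$ tasks.

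\begin{clm}\label{clm:approx}
Let $M=P(A\mid Z)-P(A)$. Then $\E|q_i-p_i-M/\gamma_i|\le\epsilon_i(F)$ for every $i$.
\end{clm}
\begin{proofof}{Claim~\ref{clm:approx}}
Let $V_i=\one_A-P(A\mid Y_i)=\one_A-P(A)-\gamma_i(Y_i-p_i)$. Splitting the event $Y_i=y$ by group gives
\begin{equation}\label{eq:V}
\E\big[h(Z)V_i\one\{Y_i=y\}\big]=w_i^y\Delta_i^y(h).
\end{equation}
Hence $|\E[hV_i]|\le2w_iU_i(F)$ for every $h$. The variable $\E[V_i\mid Z]=M-\gamma_i(q_i-p_i)$ has mean zero. If $h$ indicates where it is positive, then its $L^1$ norm is $2\E[hV_i]\le4w_iU_i(F)$.
\end{proofof}

So all $k$ scores are close to affine functions of one variable, the posterior probability of group $A$. Lemma~\ref{lem:realize} in the appendix is a converse: when the groups are not specified, there is essentially no other constraint. This is what makes the next two theorems sharp.

\subsection{The exact trade-off as a function of task similarity}
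We say that the tasks have \emph{matching success rates} if neither $P(Y_i=1\mid A)$ nor $P(Y_i=1\mid D)$ depends on $i$. Equivalently, they have a common $p_i=p$ and a common $\gamma_i=\gamma$. We measure their similarity by the distribution of $N=Y_1+\dots+Y_k$. Put
\[
\delta(n,r)=\min\Big\{\frac nr,\frac{k-n}{k-r}\Big\}\quad(0<r<k),\qquad \delta(n,0)=\delta(n,k)=0 .
\]

\begin{defn}[The frontier $\Psi_N$]\label{def:psi}
For $\epsilon\ge0$, let $\Psi_N(\epsilon)$ be the minimum of $\E|R-N|/k$ over random variables $R\in\{0,\dots,k\}$ and $B\in\{0,1\}$, jointly distributed with $N$, such that
\[
\E[BR\,\delta(N,R)]\le k\epsilon/2,\qquad \E[(1-B)(k-R)\,\delta(N,R)]\le k\epsilon/2 .
\]
\end{defn}
This is a feasible linear program with $2(k+1)^2$ variables, so $\Psi_N$ is continuous and piecewise linear.

\begin{thm}\label{thm:frontier}
\begin{enumerate}
\item For tasks with matching success rates, every representation satisfies $\averr(F)\ge\Psi_N(\bar\epsilon(F))$.
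\item Fix any distribution of $N$ on $\{0,\dots,k\}$ that is not a point mass, any $\epsilon\ge0$ and any $\xi>0$. There are tasks on a finite domain, with matching success rates and this distribution of $N$, and a deterministic $F$ with $\bar\epsilon(F)\le\epsilon+\xi$ and $\averr(F)\le\Psi_N(\epsilon)+\xi$.
\end{enumerate}
\end{thm}

Two cases are easy to evaluate. If $\epsilon=0$, the constraints force $R\in\{0,k\}$ whenever $0<N<k$, so
\[
\Psi_N(0)=\E\min\{N,k-N\}/k .
\]
An exactly fair representation thus does no better than a single bit, the majority vote of the labels. If $k=2$, the constraints allow the event $N=R=1$ to have probability at most $2\epsilon$. This gives $\Psi_N(\epsilon)=\big(\frac12P(Y_1\ne Y_2)-\epsilon\big)_+$, and hence the sharp inequality
\[
\err_1(F)+\err_2(F)+\epsilon_1(F)+\epsilon_2(F)\ge P(Y_1\ne Y_2).
\]

\subsection{Weakly correlated tasks with different disparities}
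For balanced tasks we obtain a closed form, without assuming that the disparities are equal.

\begin{thm}\label{thm:many}
Let $\eta\in[0,1]$.
\begin{enumerate}
\item Suppose that $p_i=\frac12$ for all $i$, and let $\Lambda$ be the largest eigenvalue of the correlation matrix of $Y_1,\dots,Y_k$. If $\frac1k\sum_iU_i(F)/|\gamma_i|\le\eta$, then
\[
\averr(F)\ge\frac{1-\eta}{2(1+\eta)}-\Big(\frac\Lambda k\Big)^{1/3}.
\]
\item For every $k\ge2$ and $\xi>0$ there are $k$ independent tasks with $p_i=\frac12$, and a representation $F$, such that
\[
\frac1k\sum_i\frac{U_i(F)}{|\gamma_i|}\le\eta+\xi\qquad\text{and}\qquad\averr(F)\le\frac{1-\eta}{2(1+\eta)}+\frac2{\sqrt k}.
\]
\end{enumerate}
\end{thm}

\section{Impossibility of an optimal fair representation for three tasks}\label{sec:three}
Under Theorem~\ref{thm:two}, the curator never has to choose between the two tasks. A third task can force such a choice.

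\begin{thm}\label{thm:three}
There are three tasks and two groups with the following property. Among the representations that are fair for all three tasks, one has $\err_1=0$ and another has $\err_2=0$, but all have $\err_1+\err_2\ge\frac14$.
\end{thm}
\begin{proofof}{Theorem~\ref{thm:three}}
Let $x=(G,Y_1,W)$ consist of independent bits, with $G$ and $Y_1$ uniform and $P(W=1)=\frac14$. Put $Y_2=Y_1\oplus W$ and $Y_3=G\oplus W$. For $j=1,2$, the representation $Z=Y_j$ is fair for the first two tasks because $(Y_1,Y_2)$ is independent of $G$. It is fair for the third because $Y_j$ is independent of $(G,Y_3)$.

Now let $F$ be fair for all three tasks. Since $d_1=0$ and $d_3\ne0$, Claim~\ref{clm:affine} gives $q_3=p_3$. By \eqref{eq:fair}, $Z$ is then independent of $(G,Y_3)$, and hence of $W=Y_1\oplus Y_2$. So any two classifiers satisfy
\[
P(h_1\ne Y_1)+P(h_2\ne Y_2)\ge P(h_1\oplus h_2\ne W)\ge\tfrac14 .
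\]
\end{proofof}

\section{Conclusion}\label{sec:conc}
Equalized odds ties the score of every task with unequal success rates to what the representation reveals about group membership. For two tasks, this constraint and two budgets per group describe all fair scores, and a best representation exists. For many tasks, the accuracy that can be regained is governed by the ratio of unfairness to disparity.

Theorem~\ref{thm:two} is exact for each population, while Theorems~\ref{thm:frontier} and~\ref{thm:many} are sharp over classes of populations. The examples that show their sharpness have small disparities, and a particular population may force larger errors. We leave open an explicit formula for approximate fairness in each population, as well as the case of more than two labels.

\newpage
\section*{Appendix}

\subsection*{A converse to Claim~\ref{clm:approx}}

\begin{lem}\label{lem:realize}
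Let $Y\in\{0,1\}^k$ have a nonsingular covariance matrix and means $p_i$. Let $Z$ be a finitely valued random variable, and put $q_i=\E[Y_i\mid Z]$. Let $W$ be a function of $Z$ with mean zero, let $\nu_1,\dots,\nu_k$ be nonzero reals, and let $\xi>0$. For every small enough $\theta>0$ there are a finite population with $P(A)=\frac12$, tasks distributed as $Y$ with $\gamma_i=\theta\nu_i$, and a deterministic representation $F$, such that for all $i$
\[
\err_i(F)\le\E\min\{q_i,1-q_i\}+\xi,\qquad \epsilon_i(F)\le\E|q_i-p_i-W/\nu_i|+\xi .
\]
\end{lem}

\begin{proofof}{Lemma~\ref{lem:realize}}
We may assume that $\xi<1$. With probability $\xi/2$, replace $Z$ by an independent copy. This preserves the distributions of $Y$ and of $Z$, and it changes each $q_i(z)$ by at most $\xi/2$. Afterwards, the conditional distribution of $Y$ given any $z$ has the same support as $Y$. So $1,Y_1,\dots,Y_k$ are linearly independent under each such distribution. From now on $Z$ and $q_i$ refer to the modified pair.

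Let $y_i$ be a most likely value of $Y_i$. Given $Z=z$, the $k+1$ functions $1$ and $\one\{Y_i\ne y_i\}$ are linearly independent, so inner products with them can be prescribed freely. We can therefore choose $\psi(Y,Z)$ such that $\E[\psi\mid Z]=W$ and, writing $\psi_i=\psi-\nu_i(Y_i-p_i)$,
\begin{equation}\label{eq:psi1}
\E[\psi_i\one\{Y_i\ne y_i\}\mid Z]=0\qquad\text{for all } i.
\end{equation}
It follows that
\begin{equation}\label{eq:psi2}
\E[\psi_i\one\{Y_i=y_i\}\mid Z]=W-\nu_i(q_i-p_i)=:e_i,\qquad \E e_i=0 .
\end{equation}

Take $\theta$ so small that $\theta|\psi|<\frac12$, and draw the group with $P(A\mid Y,Z)=\frac12+\theta\psi$. Let the instances be the triples $(Y,Z,G)$, and let $F$ return $Z$. By \eqref{eq:psi1} and \eqref{eq:psi2}, $\E[\psi_i\mid Y_i]=0$. Hence $P(A\mid Y_i)=\frac12+\theta\nu_i(Y_i-p_i)$, which gives $P(A)=\frac12$ and $\gamma_i=\theta\nu_i$. It also gives $\E[V_i\mid Y,Z]=\theta\psi_i$. So \eqref{eq:V} becomes
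\[
\Delta_i^{1-y_i}(h)=0,\qquad w_i^{y_i}\Delta_i^{y_i}(h)=\theta\,\E[he_i].
\]
Since $\sup_h|\E[he_i]|=\frac12\E|e_i|$, we get $U_i(F)=\theta\,\E|e_i|/(4w_i^{y_i})$, and thus
\[
\epsilon_i(F)=\frac{w_i}{w_i^{y_i}}\,\E|q_i-p_i-W/\nu_i| .
\]
As $\theta\to0$ we have $w_i^y\to P(Y_i=y)/4$. So $w_i/w_i^{y_i}\to1$ by the choice of $y_i$, and the lemma follows.
\end{proofof}

\section*{Proofs}

\begin{proofof}{Theorem~\ref{thm:frontier}}
\emph{Part 1.} For $\beta=(\beta_0,\beta_1)$ with nonnegative entries, put
\[
\lambda_r=\min\{\beta_1r,\beta_0(k-r)\},\qquad \phi_\beta(n)=\min_{r\in\{0,\dots,k\}}\big\{|r-n|+\lambda_r\delta(n,r)\big\}.
\]
Taking $r=0$ or $r=k$ shows that $\phi_\beta(n)\le\min\{n,k-n\}$. Linear programming duality, applied to the two constraints of Definition~\ref{def:psi}, gives
\begin{equation}\label{eq:dual}
k\Psi_N(\epsilon)=\max_{\beta}\big\{\E\phi_\beta(N)-(\beta_0+\beta_1)k\epsilon/2\big\}.
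\end{equation}

Fix $\beta$ and let $\lambda'_r=\min\{\lambda_r,2r(k-r)/k\}$. For $H\subseteq\{1,\dots,k\}$ of size $r$, define a linear function on $\mathbb{R}^k$ by
\[
J_H(y)=\lambda'_r\Big(\frac1r\sum_{i\in H}y_i-\frac1{k-r}\sum_{i\notin H}y_i\Big),
\]
with $J_H=0$ if $r\in\{0,k\}$. We claim that every $y\in\{0,1\}^k$ with $n$ ones satisfies
\begin{equation}\label{eq:point}
\|y-\one_H\|_1+J_H(y)\ge\phi_\beta(n).
\end{equation}
For $r\in\{0,k\}$ the left side is $n$ or $k-n$, and the claim holds. Otherwise let $j=\sum_{i\in H}y_i$. The left side equals
\[
r+n-2j+\lambda'_r\,\frac{jk-nr}{r(k-r)} .
\]
\begin{itemize}
\item If $\lambda'_r=2r(k-r)/k$, this is $\frac rk(k-n)+(1-\frac rk)n$, which is at least $\min\{n,k-n\}$.
\item Otherwise $\lambda'_r=\lambda_r$, and the expression is decreasing in $j$. It is therefore at least its value at $j=\min\{n,r\}$, which is $|r-n|+\lambda_r\delta(n,r)$.
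\end{itemize}
This proves \eqref{eq:point}.

Now take $H=\{i:q_i>\frac12\}$, so that $\E\|Y-\one_H\|_1=k\,\averr(F)$. Let $c=p+M/\gamma$. Each $q_i-c$ has mean zero, so Claim~\ref{clm:approx} gives $\E(q_i-c)_+=\E(c-q_i)_+\le\epsilon_i(F)/2$. The function $J_H$ vanishes on constant vectors, and $0\le\lambda'_r\le\min\{\beta_1r,\beta_0(k-r)\}$. Hence
\[
J_H(q_1,\dots,q_k)\le\beta_1\sum_i(q_i-c)_++\beta_0\sum_i(c-q_i)_+ .
\]
Since $H$ is a function of $Z$ and $J_H$ is linear,
\[
\E J_H(Y)=\E J_H(q_1,\dots,q_k)\le(\beta_0+\beta_1)k\,\bar\epsilon(F)/2 .
\]
Taking expectations in \eqref{eq:point} and applying \eqref{eq:dual} proves Part 1.

\emph{Part 2.} If $N\in\{0,k\}$ always, the tasks coincide, and $Z=Y_1$ has no error and no unfairness for any admissible choice of groups. Otherwise, given $N$, let $Y$ be uniform among the vectors with $N$ ones. Its covariance matrix has the eigenvalues $\mathrm{Var}(N)/k$ and $P(Y_1\ne Y_2)/2$, and both are positive. All the $Y_i$ have mean $p=\E N/k$.

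Draw $(R,B)$ from an optimal solution of Definition~\ref{def:psi}, independently of $Y$ given $N$. Then draw $H$ uniformly among the sets of size $R$ that contain, or are contained in, $\{i:Y_i=1\}$. Let $Z=(N,R,B,H)$. The prediction $\one_H$ makes $|R-N|$ mistakes, so
\[
\frac1k\sum_i\E\min\{q_i,1-q_i\}\le\Psi_N(\epsilon).
\]

If $R\in\{0,k\}$, all scores equal $N/k$, and we set $c=N/k$. If $0<R<k$, then by symmetry the scores take one value $q^{\rm in}$ on $H$ and one value $q^{\rm out}$ off $H$. The pair $(q^{\rm in},q^{\rm out})$ is $(N/R,0)$ if $N\le R$, and $(1,\frac{N-R}{k-R})$ if $N\ge R$. In both cases $q^{\rm in}-q^{\rm out}=\delta(N,R)$. Set $c=q^{\rm out}$ if $B=1$, and $c=q^{\rm in}$ if $B=0$. The constraints of Definition~\ref{def:psi} then say that
\[
\epsilon_+:=\frac1k\sum_i\E(q_i-c)_+\le\frac\epsilon2,\qquad \epsilon_-:=\frac1k\sum_i\E(c-q_i)_+\le\frac\epsilon2 .
\]
Let $W=c-\E c$. Since $p-\E c=\epsilon_+-\epsilon_-$,
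\[
\frac1k\sum_i\E|q_i-p-W|\le\epsilon_++\epsilon_-+|\epsilon_+-\epsilon_-|\le\epsilon .
\]
Lemma~\ref{lem:realize} with $\nu_1=\dots=\nu_k=1$ completes the proof.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:many}}
\emph{Part 1.} Let $\sigma_i=2Y_i-1$ and $\mu_i=\E[\sigma_i\mid Z]$, so that $\err_i(F)=(1-\E|\mu_i|)/2$. Let $c_i$ be the point of $[-1,1]$ nearest to $2M/\gamma_i$. By Claim~\ref{clm:approx} and $4w_i\le\frac12$,
\[
\E|\mu_i-c_i|\le2\epsilon_i(F)\le U_i(F)/|\gamma_i| .
\]

Put $\lambda=2\eta^2/(1+\eta)^2$ and $\beta=2/(1+\eta)^2$. Then $\sqrt\lambda+\sqrt\beta=\sqrt2$ and $\lambda+\beta\ge1$. Define $\chi(c)=\min\{1,\lambda+\beta-1+\beta c\}$ for $c\ge0$, and $\chi(c)=-\chi(-c)$ for $c<0$. This function is nondecreasing, with values in $[-1,1]$. We claim that
\begin{equation}\label{eq:chi}
|\mu|\le\lambda+\beta|\mu-c|+\chi(c)\mu\qquad\text{for all }\mu,c\in[-1,1].
\end{equation}
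By symmetry we may take $c\ge0$. The left side is convex in $\mu$, and the right side is affine on $[-1,c]$ and on $[c,1]$. So it suffices to check $\mu\in\{-1,c,1\}$. At $\mu=-1$ the claim follows from the definition of $\chi$. At the other two points it is clear if $\chi(c)=1$. If $\chi(c)<1$, the right side minus the left side is $(\sqrt\lambda-c\sqrt\beta)^2$ at $\mu=c$, and $2(\lambda+\beta-1)$ at $\mu=1$. This proves \eqref{eq:chi}.

Since $\lambda+\beta\eta=2\eta/(1+\eta)$ and $c_i$ is a function of $Z$, averaging \eqref{eq:chi} gives
\begin{equation}\label{eq:adv}
\frac1k\sum_i\E|\mu_i|\le\frac{2\eta}{1+\eta}+\frac1k\sum_i\E[\chi(c_i)\sigma_i].
\end{equation}

It remains to bound the last term. After enlarging the probability space, we can write $M$ as a nondecreasing function of a uniform variable $T\in(0,1)$. Each $\chi(c_i)$ is then a monotone function of $T$ with values in $[-1,1]$. Divide $(0,1)$ into $K$ equal intervals. On each interval, replace this function by the midpoint of its infimum and supremum there, and call the result $f_i$. The oscillations on the intervals sum to at most $2$, so $\E|\chi(c_i)-f_i|\le1/K$.

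Let $\Pi$ be the orthogonal projection in $L^2$ onto the mean-zero functions of $T$ that are constant on each interval. They form a space of dimension $K-1$. Since $\E\sigma_i=0$ and $|f_i|\le1$, we have $\E[f_i\sigma_i]\le\|\Pi\sigma_i\|_2$. Every unit vector $f\in L^2$ satisfies $\sum_i(\E[f\sigma_i])^2\le\Lambda$. Summing over an orthonormal basis of the range of $\Pi$ gives $\sum_i\|\Pi\sigma_i\|_2^2\le\Lambda(K-1)$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:adv} is at most
\[
\frac1K+\sqrt{\frac{\Lambda(K-1)}k}.
\]
For $K=\lceil(k/\Lambda)^{1/3}\rceil$ this is at most $2(\Lambda/k)^{1/3}$, which proves Part 1.

\emph{Part 2.} Let $N$ be binomial with parameters $k$ and $\frac12$, and let $r=\lceil k/(1+\eta)\rceil$. Independently of $N$, let $(R,B)$ be $(r,0)$ or $(k-r,1)$, each with probability $\frac12$. Each of the two constrained expectations in Definition~\ref{def:psi} is at most $\frac12(k-r)\frac{k}{2r}\le k\eta/4$. So this choice is feasible for $\epsilon=\eta/2$, and
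\[
\Psi_N(\eta/2)\le\E\max\Big\{\frac rk-\frac12,\Big|\frac Nk-\frac12\Big|\Big\}\le\frac{1-\eta}{2(1+\eta)}+\frac1k+\frac1{2\sqrt k}.
\]
For this $N$, the tasks constructed in Part 2 of Theorem~\ref{thm:frontier} are independent uniform bits. In that construction $U_i(F)/|\gamma_i|=\epsilon_i(F)/(4w_i)$, and $w_i\to\frac18$ as $\theta\to0$. Since $\frac1k+\frac1{2\sqrt k}<\frac2{\sqrt k}$, both claimed inequalities hold once the slack in Lemma~\ref{lem:realize} and $\theta$ are small enough.
\end{proofof}

\end{document}
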